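\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\E{\mathcal{E}}

\title[Super-resolution de-noising without separation]
{Sharp error estimates for super-resolution de-noising without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose total variation minimization recovers a measure on the torus from its Fourier coefficients of order at most $M$. We ask whether this fact alone, with no separation or non-degeneracy hypothesis, forces the two standard convex de-noising methods to have a smoothed error proportional to the noise level. For real measures and real noise it does. The errors in the known coefficients are amplified no more than they would be by polynomial extrapolation of degree $2M$, and this gives the exact global Lipschitz constant of the penalized method. For complex noise it does not, even if the measure is real. The best exponent of the noise level that is valid in general is $1/2$, and for two opposite spikes at distance $1/(2M)$ the exact exponent is $2/3$.
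\end{abstract}

\maketitle

% % % % % % % % % % % % % % % % % % % %
\section{Introduction}

\subsection{Overview and Contributions}

In super-resolution one tries to infer the high frequencies of an object from its low frequencies. Cand\`es and Fernandez-Granda \cite{CF14} showed that total variation minimization does this exactly when the object is a measure with well-separated atoms, and in \cite{CF13} they bounded the error caused by noise. Li \cite{Li} treated the constrained and the penalized de-noising methods together. He isolated two inequalities that their solutions share, and deduced from them that the smoothed error is linear in the noise level.

Separation is used twice in that argument: once to certify exact recovery, and once to interpolate the smoothing kernel to first order on the support. Many measures are recovered exactly although the second step is impossible, because they have too many atoms. This raises two questions. Does Li's estimate hold for \emph{every} measure that is recovered exactly? And do the two inequalities capture everything that is true of the solutions?

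We answer both. For real data, the estimate holds precisely when recovery is exact. The reason is a third property of the solutions: the error cannot change sign more often than a trigonometric polynomial of degree $M$. It leads to a sharp bound that does not depend on the number, positions or amplitudes of the atoms. The two inequalities alone give only the square root of the noise level. For complex data, the linear rate fails for the solutions themselves, and we find the best general exponent.

\subsection{Background}

We use the notation of \cite{Li}. Thus $M(\T)$ is the space of complex measures on $\T=\R/\Z$ with the total variation norm $\|\cdot\|$, and $\Lambda_M=\{-M,\dots,M\}$, where $M\geq1$. Put $e_m(x)=e^{2\pi imx}$. The span of $\{e_m\colon m\in\Lambda_M\}$ is $C(\T;\Lambda_M)$, and $P_M\mu=\sum_{m\in\Lambda_M}\hat\mu(m)e_m$. For an unknown $\mu_0\in M(\T)$, the noiseless problem is
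\begin{equation}
\label{SR}\tag{SR}
\min_{\mu\in M(\T)}\|\mu\|\quad\text{subject to}\quad P_M\mu=P_M\mu_0.
\end{equation}
We call $\mu_0$ \emph{minimal} if it is a solution, and \emph{recoverable} if it is the only solution. Recoverable measures are plentiful. Every real $y\in C(\T;\Lambda_M)$ whose Toeplitz matrix is not definite is the projection of one \cite{Con,DDF}. They can have as many as $2M$ atoms, and their atoms can be arbitrarily close.

Given noisy data $y=P_M(\mu_0+\eta)$, the two de-noising methods are
\begin{gather}
\label{SR1}\tag{SR$_\delta$}
\min_{\mu\in M(\T)}\|\mu\|\quad\text{subject to}\quad\|P_M\mu-y\|_{L^2}\leq\delta,\\
\label{SR2}\tag{SR$_\tau$}
\min_{\mu\in M(\T)}\ \tfrac12\|P_M\mu-y\|_{L^2}^2+\tau\|\mu\|.
\end{gather}
Fix either one. A \emph{solution at noise level $\epsilon$} is a solution of that problem with $\delta=\tau=\epsilon$, for some $\eta$ with $\|P_M\eta\|_{L^2}\leq\epsilon$. The noise is \emph{real} if $\eta$ is a real-valued function.

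We need two results of Li. By \cite[Proposition 2.1]{Li}, every solution at noise level $\epsilon$ is an \emph{$(\epsilon,\Lambda_M)$-approximation} of $\mu_0$, which means that
\begin{equation}
\label{approx}
\|\mu\|\leq\|\mu_0\|+2\epsilon\quad\text{and}\quad\|P_M(\mu-\mu_0)\|_{L^2}\leq2\epsilon.
\end{equation}
Next, call $K$ a \emph{kernel} if it is twice differentiable with $K''$ bounded, and put
\[
\|K\|_{(N)}=\|K\|_{L^\infty}+N^{-1}\|K'\|_{L^\infty}+N^{-2}\|K''\|_{L^\infty}.
\]
Suppose $N\geq128$ and distinct points in the support of $\mu_0$ are at least $2/N$ apart. By \cite[Theorem 1.1]{Li}, there is an absolute constant $C_0$ such that every $(\epsilon,\Lambda_N)$-approximation $\mu$ of $\mu_0$ and every kernel $K$ satisfy
\begin{equation}
\label{li}
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C_0\,\epsilon\,\|K\|_{(N)}.
\end{equation}

\subsection{Results}

The constants in the real case come from polynomial extrapolation. For $m\in\Lambda_M$ and $N\geq M$, let
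\[
\ell_m(n)=\prod_{j\in\Lambda_M\setminus\{m\}}\frac{n-j}{m-j}
\quad\text{and}\quad
L_{M,N}=\max_{p}\frac{\|p\|_{\ell^2(\Lambda_N)}}{\|p\|_{\ell^2(\Lambda_M)}},
\]
where $p$ ranges over the nonzero algebraic polynomials of degree at most $2M$.

\begin{theorem}
\label{thm1}
Let $\mu$ be a real minimal measure and let $\mu_0$ be any real measure. There is a solution $\mu_*$ of Problem \eqref{SR} such that $\nu=\mu-\mu_*$ satisfies
\begin{align}
\label{main1}
|\hat\nu(n)|&\leq\sum_{m\in\Lambda_M}|\ell_m(n)|\,|\hat\nu(m)|&&\text{for all }n\in\Z,\\
\label{main2}
\|P_N\nu\|_{L^2}&\leq L_{M,N}\|P_M\nu\|_{L^2}&&\text{for all }N\geq M.
\end{align}
For any $M$, $n$ and $N$, neither right-hand side can be multiplied by a constant less than one. This remains so if $\mu_0$ is required to be recoverable, in which case $\mu_*=\mu_0$.
\end{theorem}

Consequently, a solution computed at bandwidth $M$ is an approximation in the sense of \eqref{approx} at \emph{every} larger bandwidth. At a large enough bandwidth any finite set is separated, and \eqref{li} applies.

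\begin{theorem}
\label{thm2}
\leavevmode
\begin{enumerate}[(a)]
\item
Let $\mu_0$ be real and recoverable. Its support is finite; let $N\geq\max(M,128)$ be such that its points are at least $2/N$ apart. For every $\epsilon>0$, every solution $\mu$ at noise level $\epsilon$ with real noise, and every kernel $K$,
\[
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C_0L_{M,N}\,\epsilon\,\|K\|_{(N)}.
\]
Conversely, if a real $\mu_0$ is not recoverable, then for some kernel the worst case of the left-hand side does not tend to zero with $\epsilon$.
\item
Let $\tau>0$ and $N\geq M$, and let $\mathcal S(y)$ be the solution set of Problem \eqref{SR2}. On real $y\in C(\T;\Lambda_M)$, the map $y\mapsto P_N\mathcal S(y)$ is Lipschitz from the $L^2$ norm to the $L^2$ Hausdorff distance. Its Lipschitz constant is exactly $L_{M,N}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $n\geq M$ one has $|\ell_m(n)|\leq\binom{2M}{M+m}\binom{n+M}{2M}$, and hence
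\[
\sum_{m\in\Lambda_M}|\ell_m(n)|\leq\Big(\frac{2en}{M}\Big)^{2M}
\quad\text{and}\quad
L_{M,N}\leq\sqrt{2N+1}\,\Big(\frac{2eN}{M}\Big)^{2M}.
\]
Since $L_{M,M}=1$, Theorem \ref{thm2}(a) reduces to \eqref{li} in the separated case. For $N>M$ the constant is at least exponential in $M$. Theorem \ref{thm1} shows that no bound valid for all recoverable measures can avoid this, although a particular $\mu_0$ may admit a much smaller constant. The proof of \eqref{main1} and \eqref{main2} also applies when all measures are confined to a finite grid, so it gives a grid-independent bound for the discretized problems.
\end{remark}

We turn to complex noise. To compare rates, we measure the error at twice the given bandwidth, by $\|P_{2M}(\mu-\mu_0)\|_{L^\infty}$. Let $\E_\R(\epsilon)$ be its supremum over the solutions at noise level $\epsilon$ with real noise, and $\E_\C(\epsilon)$ the same with complex noise. Let $\E_{\rm app}(\epsilon)$ be its supremum over all $(\epsilon,\Lambda_M)$-approximations. Then $\E_\R\leq\E_\C\leq\E_{\rm app}$.

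\begin{theorem}
\label{thm3}
\leavevmode
\begin{enumerate}[(a)]
\item
Let $\mu_0\in M(\T)$ be recoverable. There is $C=C(\mu_0,M)$ such that for $0<\epsilon\leq1$, every $(\epsilon,\Lambda_M)$-approximation $\mu$ and every kernel $K$ satisfy
\[
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C\sqrt\epsilon\,\|K\|_{(M)}.
\]
\item
For every integer $1\leq k\leq M/2$, there are a real recoverable $\mu_0$ and $c>0$ such that $\E_\C(\epsilon)\geq c\,\epsilon^{2k/(4k-1)}$ for all small $\epsilon$.
\end{enumerate}
\end{theorem}

Thus $1/2$ is the largest exponent that is valid for the solutions for all $M$ and all recoverable $\mu_0$. We do not determine the worst exponent for a single fixed $M$. The three rates already differ for two spikes.

\begin{theorem}
\label{thm4}
Let $M\geq2$. The measure $\mu_0=\delta_{1/(4M)}-\delta_{-1/(4M)}$ is recoverable, and as $\epsilon\to0$,
\[
\E_\R(\epsilon)\asymp\epsilon,\qquad
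\E_\C(\epsilon)\asymp\epsilon^{2/3},\qquad
\E_{\rm app}(\epsilon)\asymp\epsilon^{1/2}.
\]
The last rate is attained by real approximations.
\end{theorem}

In particular, when $\mu_0$ is known to be real, discarding the imaginary part of the data can improve the order of convergence.

\subsection{Related work}

To our knowledge, linear rates for signed measures in the continuum were previously known only under hypotheses stronger than exact recovery.

\begin{enumerate}[(a)]
\item
The estimates of \cite{CF13,Li} assume separation $2/M$, and the certificates of \cite{FG16} need separation $1.26/M$. Duval and Peyr\'e \cite{DP} assume small noise, a non-degenerate certificate, and a rank condition that allows at most $M$ atoms; see \cite{FC} for two spikes. Poon and Peyr\'e \cite{PP} obtain smooth dependence on almost every datum, whereas Theorem \ref{thm2}(b) is global. The papers \cite{BL,Con,DDF} describe the solutions without separation, but their subject is structure and uniqueness.

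\item
For positive measures, separation can be relaxed or dropped \cite{MC,Mor,DDP}. Comparing the higher moments of positive measures through the lower ones by interpolation is classical \cite{KS}; see \cite{WY} for a modern version. Extrapolation bounds for sparse exponential sums go back to Tur\'an \cite{Tur}, in whose theory coalescing nodes are also extremal; see \cite{Zha} for recent results. Proposition \ref{prop3} is in these traditions. Sparsity alone cannot give Theorem \ref{thm1}, since the difference of two recoverable measures can have $4M$ atoms and there are only $2M+1$ samples.

\item
For $\ell^1$ regularization in finite dimensions, uniqueness implies a linear rate, with a constant that depends on the matrix; see \cite{GHS}. The exchange step in Proposition \ref{prop4} is the one used for proximity theorems in linear programming \cite{CGST}. For general regularizers, linear and square-root rates are tied to sharp and strong minima \cite{FNT}, and linear rates can occur without sharpness \cite{NPV}. Theorem \ref{thm3}(a) is a square-root estimate of this familiar kind, included to match part (b).
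\end{enumerate}

% % % % % % % % % % % % % % % % % % % %
\section{Proofs}

\subsection{Notation}

A \emph{certificate} for $\mu$ is a $q\in C(\T;\Lambda_M)$ with $\|q\|_{L^\infty}\leq1$ and $\mu=q|\mu|$. The real-valued members of $C(\T;\Lambda_M)$ form the space $\mathcal T$. The \emph{sign changes} of a finitely supported real measure are counted cyclically along its support, so their number is even. We use without comment that Hermite interpolation with $2M+1$ conditions is uniquely solvable in $C(\T;\Lambda_M)$. In particular, $P_M$ is injective on the measures carried by any given $2M+1$ points.

The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $M$, on $\mu_0$, and on a fixed frequency or test function. They never depend on $\mu$, $\epsilon$ or any other small parameter.

\subsection{Preliminary results}

The first proposition collects standard facts; compare \cite{BL}.

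\begin{proposition}
\label{prop1}
\leavevmode
\begin{enumerate}[(a)]
\item A measure is minimal if and only if it has a certificate $q$. If $|q|=1$ at no more than $2M+1$ points, the measure is recoverable.
\item Problem \eqref{SR} has a finitely supported solution.
\item All solutions of the three problems are minimal. They are real if the data are real.
\end{enumerate}
\end{proposition}

\begin{proof}
By the Hahn--Banach theorem, the value of Problem \eqref{SR} is the maximum of $\re\int\bar q\,d\mu_0$ over $q\in C(\T;\Lambda_M)$ with $\|q\|_{L^\infty}\leq1$. So a certificate exists exactly when $\mu_0$ is minimal. It then certifies every solution, and all solutions are carried by $\{|q|=1\}$. This gives (a). Part (b) is Carath\'eodory's theorem for the compact set $\{cP_M\delta_x\colon|c|=1,\ x\in\T\}$. For (c), the fit to the data depends only on $P_M\mu$, so solutions are minimal. If the data are real, $\re\mu$ fits at least as well as $\mu$, and $\|\re\mu\|<\|\mu\|$ unless $\mu$ is real.
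\end{proof}

Conversely, after a slight shrinkage every minimal measure near the data is a solution. This will turn examples of minimal measures into lower bounds for both methods.

\begin{proposition}
\label{prop2}
Let $\mu$ be minimal, $0<d<\|\mu\|/2$, and $\|P_M(\mu-\mu_0)\|_{L^2}\leq d$. For either method, $\mu'=(1-2d/\|\mu\|)\mu$ is a solution at noise level $\epsilon=14Md$. If $\mu$ and $\mu_0$ are real, the noise can be taken real.
\end{proposition}

\begin{proof}
Let $q$ be a certificate for $\mu$, replaced by its real part if $\mu$ is real. It also certifies $\mu'$. Put $y=P_M\mu'+\lambda q$. For $\lambda=\epsilon$, this is the first-order optimality condition for $\mu'$ in Problem \eqref{SR2}. For $\lambda=\epsilon/\|q\|_{L^2}$, the measure $\mu'$ is feasible for Problem \eqref{SR1}, and every feasible $\sigma$ satisfies
\[
\|\sigma\|\geq\re\langle P_M\sigma,q\rangle\geq\re\langle y,q\rangle-\epsilon\|q\|_{L^2}=\|\mu'\|.
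\]
In both cases $\lambda\geq\epsilon$ and $\lambda\|q\|_{L^2}\leq\epsilon$. The noise is $\eta=w+\lambda q$ with $w=P_M(\mu'-\mu_0)$. We have $\|w\|_{L^2}\leq d+2d\sqrt{2M+1}$ and $\re\langle w,q\rangle\leq d-2d$. Hence
\[
\|\eta\|_{L^2}^2\leq27Md^2-2\epsilon d+\epsilon^2\leq\epsilon^2.\qedhere
\]
\end{proof}

The next proposition shows that few sign changes are enough for stable extrapolation, however many atoms there are.

\begin{proposition}
\label{prop3}
A finitely supported real measure $\nu$ with at most $2M$ sign changes satisfies \eqref{main1}.
\end{proposition}

\begin{proof}
Since $|\hat\nu(-n)|=|\hat\nu(n)|$ and $\ell_{-m}(-n)=\ell_m(n)$, we may assume $n>M$ and $\nu\neq0$. Choose distinct points $t_1,\dots,t_{2M}$ outside the support $X$ of $\nu$: one in each gap where the sign changes, and the remaining even number in a single gap. For one choice of sign,
\[
p(x)=\pm\prod_{j=1}^{2M}\sin\pi(x-t_j)\in\mathcal T
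\]
satisfies $p(x)\nu(\{x\})>0$ on $X$. The weights $w_x=p(x)\nu(\{x\})/\int p\,d\nu$ are then positive and sum to one.

For $x\in X$, let $f_x\in C(\T;\Lambda_M)$ interpolate $e_n$ at $x,t_1,\dots,t_{2M}$. Any two of these differ by a multiple of $p$, so $f_x=f+c_xp$ with $f$ independent of $x$. As $e_n(x)=f(x)+c_xp(x)$ on $X$,
\begin{equation}
\label{average}
\int e_n\,d\nu=\int f\,d\nu+\sum_{x\in X}w_xc_x\int p\,d\nu=\sum_{x\in X}w_x\int f_x\,d\nu.
\end{equation}
It therefore suffices to show that $|\hat f_x(m)|\leq|\ell_m(n)|$.

Regard $f_x$ as a Laurent polynomial in $z$ on the unit circle, with nodes $z_0,\dots,z_{2M}$. Then $z^Mf_x$ is the remainder of $z^{n+M}$ modulo $\prod_j(z-z_j)$. By Cramer's rule, $\hat f_x(m)$ is a quotient of two alternants, namely $(-1)^{M-m}$ times the Schur polynomial in $z_0,\dots,z_{2M}$ of the partition $(n-M,1^{M-m})$. Schur polynomials have nonnegative coefficients. Hence $|\hat f_x(m)|\leq|a_m|$, where $\sum_ma_mz^{m+M}$ is the remainder when all $z_j=1$. In that case $e_n-\sum_ma_me_m$ vanishes to order $2M+1$ at the origin. This says that $\sum_ma_mm^j=n^j$ for $0\leq j\leq2M$, so $a_m=\ell_m(n)$.
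\end{proof}

The last proposition is the property of real minimal measures that \eqref{approx} does not record.

\begin{proposition}
\label{prop4}
Let $\mu$ be real, minimal and finitely supported, and let $\mu_0$ be real. Problem \eqref{SR} has a finitely supported solution $\mu_*$ such that $\mu-\mu_*$ has at most $2M$ sign changes.
\end{proposition}

\begin{proof}
Take a finite set that carries $\mu$ and some solution of Problem \eqref{SR}. Among the solutions carried by this set, let $\mu_*$ minimize $\|\mu-\mu_*\|$, and put $\nu=\mu-\mu_*$. Suppose $\nu$ has more than $2M$ sign changes. Then it alternates in sign on some $2M+2$ points.

By counting dimensions, these points carry a real measure $\kappa\neq0$ with $P_M\kappa=0$. By Proposition \ref{prop3}, $\kappa$ has more than $2M$ sign changes, so it too alternates on them. After multiplying $\kappa$ by a small nonzero real number, we have $\kappa=\phi\nu$ for a function $0\leq\phi\leq1$. Now
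\[
\mu-\kappa=(1-\phi)\mu+\phi\mu_*
\quad\text{and}\quad
\mu_*+\kappa=\phi\mu+(1-\phi)\mu_*,
\]
so $\|\mu-\kappa\|+\|\mu_*+\kappa\|\leq\|\mu\|+\|\mu_*\|$. Since $\mu$ is minimal, $\|\mu-\kappa\|\geq\|\mu\|$. Thus $\mu_*+\kappa$ is a solution, and it is strictly closer to $\mu$ than $\mu_*$ is. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

If $\mu$ is finitely supported, \eqref{main1} follows from Propositions \ref{prop3} and \ref{prop4}. Otherwise a real certificate for $\mu$ is constant, so $\mu$ has one sign. For each $k\geq M$, Carath\'eodory's theorem gives a finitely supported $\mu_k$ of the same sign with $P_k\mu_k=P_k\mu$. It is minimal, so some solution $\mu_{*,k}$ of Problem \eqref{SR} makes \eqref{main1} true for $\mu-\mu_{*,k}$ and $|n|\leq k$. The solution set is weak-$*$ compact, and we let $\mu_*$ be a limit point of the $\mu_{*,k}$.

For $|n|>M$, the sign of $\ell_m(n)$ is $(-1)^{M-m}$. Given $b\in\R^{\Lambda_M}$, let $p_b$ be the polynomial of degree at most $2M$ with $p_b(m)=(-1)^{M-m}b_m$. Then
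\begin{equation}
\label{pb}
p_b(n)=\sum_m|\ell_m(n)|\,b_m,\qquad|n|>M.
\end{equation}
With $b_m=|\hat\nu(m)|$, inequality \eqref{main1} reads $|\hat\nu(n)|\leq|p_b(n)|$ for all $n$. This gives \eqref{main2}.

For sharpness, take any $b\neq0$ with $b_m=b_{-m}\geq0$. Then $p_b$ is even, and by \eqref{pb} its degree is exactly $2M$. For small $h>0$, the formula
\[
\hat\nu_h(n)=p_b\Big(\frac{\sin\pi nh}{\pi h}\Big)
\]
defines a real measure $\nu_h$ on $\{jh\colon j\in\Lambda_M\}$. As $h\to0$, we have $\hat\nu_h(n)\to p_b(n)$, and $h^{2M}\nu_h(\{jh\})$ tends to a fixed nonzero multiple of $(-1)^j\binom{2M}{M+j}$. So for small $h$, one of the two parts in the Jordan decomposition of $\nu_h$ has exactly $M$ atoms $s_j$. Call it $\mu_0$, and call the other part $\mu$.

The measure $\mu$ has certificate $1$. The measure $\mu_0$ has certificate $1-\prod_j\sin^2\pi(x-s_j)$, so it is recoverable. Since $\mu-\mu_0=\pm\nu_h$, both sides of \eqref{main1} tend to $|p_b(n)|$, which is nonzero if all $b_m>0$.

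Finally, $L_{M,N}^2$ is the top eigenvalue of the quadratic form $b\mapsto\|p_b\|_{\ell^2(\Lambda_N)}^2$. Its matrix has nonnegative entries by \eqref{pb}, and it commutes with the reflection $m\mapsto-m$. It therefore has a nonnegative symmetric top eigenvector. For this $b$, the ratio $\|P_N\nu_h\|_{L^2}/\|P_M\nu_h\|_{L^2}$ tends to $L_{M,N}$. \qed

\subsection{Proof of Theorem \ref{thm2}}

(a) By Proposition \ref{prop1}, $\mu_0$ is finitely supported and $\mu$ is real and minimal. By \eqref{approx} and \eqref{main2}, $\mu$ is an $(L_{M,N}\epsilon,\Lambda_N)$-approximation of $\mu_0$. Now apply \eqref{li}.

For the converse, let $\mu\neq\mu_0$ solve Problem \eqref{SR}, and take $K=e_n$ with $\hat\mu(n)\neq\hat\mu_0(n)$. If $\mu\neq0$, Proposition \ref{prop2} gives solutions that converge to $\mu$ in norm as $\epsilon\to0$. If $\mu=0$, it is itself a solution for $\eta=0$.

(b) The set $\mathcal S(y)$ consists of the minimal measures with a certain projection $\Pi(y)$. Here $\Pi$ is the proximal map of the convex function $v\mapsto\tau\min\{\|\sigma\|\colon P_M\sigma=v\}$, so it is $1$-Lipschitz in $L^2$. Given $\mu\in\mathcal S(y)$, Theorem \ref{thm1} provides $\mu_*\in\mathcal S(y')$ with
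\[
\|P_N(\mu-\mu_*)\|_{L^2}\leq L_{M,N}\|\Pi(y)-\Pi(y')\|_{L^2}\leq L_{M,N}\|y-y'\|_{L^2}.
\]
For sharpness, take the positive measures $\mu,\mu_0$ of the previous proof. Then $\mu\in\mathcal S(P_M\mu+\tau)$ and $\mathcal S(P_M\mu_0+\tau)=\{\mu_0\}$. \qed

\subsection{Proof of Theorem \ref{thm3}}

(a) It suffices to show that $\nu=\mu-\mu_0$ satisfies $\hat\nu(n)=O(\sqrt\epsilon)$ for each fixed $n$. Indeed, $\mu_0$ is finitely supported, so we can then apply \eqref{li} with a large fixed $N$.

Let $q_0$ be a certificate for $\mu_0$ and write $\mu=\omega|\mu|$ with $|\omega|=1$. By \eqref{approx},
\begin{equation}
\label{bregman}
\int\big(|\omega-q_0|^2+1-|q_0|^2\big)\,d|\mu|=2\Big(\|\mu\|-\re\int\bar q_0\,d\mu\Big)\leq8\epsilon.
\end{equation}

Suppose first that $|q_0|\not\equiv1$. The zeros of $1-|q_0|^2$ have even orders $2k_j$ with $\sum k_j\leq2M$. Choose $f\in C(\T;\Lambda_M)$ so that $e_{-n}-f$ vanishes to order at least $k_j$ at each of them. Then $|e_{-n}-f|^2\lesssim1-|q_0|^2$, and in particular $e_{-n}=f$ on the support of $\mu_0$. By \eqref{bregman} and the Cauchy--Schwarz inequality,
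\[
|\hat\nu(n)|\leq\Big|\int f\,d\nu\Big|+\int|e_{-n}-f|\,d|\mu|\lesssim\sqrt\epsilon.
\]

Suppose now that $|q_0|\equiv1$, so that $q_0=ce_m$ with $|c|=1$ and $m\in\Lambda_M$. Put $\rho=|\mu|-|\mu_0|$ and $M'=M+|m|$. By \eqref{bregman}, $\|\nu-q_0\rho\|\lesssim\sqrt\epsilon$. Hence $\hat\rho=O(\sqrt\epsilon)$ on $\Lambda_M-m$, and therefore on $\Lambda_{M'}$, because $\rho$ is real.

At bandwidth $M'$, the positive measure $|\mu|$ is minimal and $|\mu_0|$ is recoverable. For the latter, note that if $P_{M'}\sigma=P_{M'}|\mu_0|$ and $\|\sigma\|\leq\|\mu_0\|$, then $q_0\sigma$ solves Problem \eqref{SR} and so equals $\mu_0$. Theorem \ref{thm1} now gives $\hat\rho(n-m)=O(\sqrt\epsilon)$, and hence $\hat\nu(n)=O(\sqrt\epsilon)$.

\medskip
(b) From here on we parametrize $\T$ by the angle $\theta=2\pi x$. We construct a certificate with a very flat maximum outside the support of $\mu_0$. Near that maximum we then place $k$ small atoms whose imaginary parts almost cancel.

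\emph{Step 1: the measure.} We use a constrained Chebyshev polynomial, as in \cite{LSV}. Let $U$ be a real monic polynomial of degree $M-k$ that minimizes the maximum of $(1-u^2)^{k/2}|U(u)|$ on $[-1,1]$. By symmetrizing, we may take $U$ even or odd. Let $W$ be the multiple of $(1-u^2)^{k/2}U(u)$ with maximum modulus one. By Chebyshev's alternation theorem, $W$ is alternately $\pm1$ at $M-k+1$ points of $(-1,1)$, and it has $M-k$ zeros between them. Put
\[
A_0(\theta)=1-2W\big(\cos(\theta/2)\big)^2,\qquad J=2(M-k)+1.
\]
Then $A_0\in\mathcal T$ has degree exactly $M$, and $|A_0|\leq1$. It equals $\pm1$ at $J$ points $s_j\in(0,2\pi)$, and $1-A_0$ vanishes to order at least $2k$ at $0$.

This accounts for $J+2k-1=2M$ zeros of $A_0'$, which is all of them. So the order at $0$ is exactly $2k$, each $A_0''(s_j)$ is nonzero, and $|A_0|<1$ at all other points. Let $a_j^0=A_0(s_j)$ and $\mu_0=\sum_ja_j^0\delta_{s_j}$. Note that $M+1\leq J\leq2M-1$. By Proposition \ref{prop1}, $\mu_0$ is recoverable.

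\emph{Step 2: a real deformation.} Define a map from $\mathcal T\times\R^J\times\R^J$ to itself by
\[
F(A,a,x)=\Big(P_M\sum_ja_j\delta_{x_j},\ \big(A(x_j)\big)_j,\ \big(A'(x_j)\big)_j\Big).
\]
Suppose its derivative at $(A_0,a^0,s)$ sends $(f,\alpha,\xi)$ to $(-v,0,0)$. Then $f(s_j)=0$ and $\xi_j=-f'(s_j)/A_0''(s_j)$. Pairing the first component with $f$ and using $a_j^0A_0''(s_j)<0$, we get
\[
-\langle v,f\rangle=\sum_ja_j^0\xi_jf'(s_j)=\sum_j\frac{f'(s_j)^2}{|A_0''(s_j)|}.
\]
If this sum vanishes, $f$ has $J>M$ double zeros. Then $f=0$, $\xi=0$ and $-v=P_M\sum_j\alpha_j\delta_{s_j}$. Taking $v=0$ shows that the derivative is invertible, so each $v\in\mathcal T$ determines $f=f_v$. For $v=P_M\delta_0$ the sum cannot vanish, because $J+1\leq2M$. Hence $f_v(0)=\langle v,f_v\rangle<0$ for this $v$.

Fix a closed ball $\mathcal D\subset\mathcal T$ centered at $P_M\delta_0$ on which $f_v(0)<0$. For small $t>0$ and $v\in\mathcal D$, the inverse function theorem gives $(A,a,x)$, continuous in $v$, with
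\begin{equation}
\label{deform}
F(A,a,x)=(P_M\mu_0-tv,\ a^0,\ 0).
\end{equation}
Uniformly in $v$, we have $A=A_0+tf_v+O(t^2)$, $a=a^0+O(t)$ and $x=s+O(t)$.

We claim that $|A|\leq1$, with equality only at the $x_j$. Near $s_j$ this holds because $A$ has a non-degenerate extremum of value $a_j^0$ at $x_j$. On a fixed neighborhood of $0$ we have $0<A<A_0$, since $f_v$ is uniformly negative there. On the rest of $\T$, $|A_0|$ is bounded away from one.

\emph{Step 3: the imaginary part.} Put $r=t^{1/(2k)}$. By the Fej\'er--Riesz theorem, $1-A^2=|H|^2$ with
\[
H(\theta)=c\prod_{j=1}^{2M}e^{-i\theta/2}(e^{i\theta}-z_j),\qquad c>0,\quad|z_j|\leq1,
\]
and $H\in C(\T;\Lambda_M)$ depends continuously on $v$. By Rouch\'e's theorem, $1-A^2$ has $2k$ complex zeros $\theta$ of size $O(r)$. By Step 2 none of them is real, so they form $k$ conjugate pairs. Thus $k$ of the $z_j$ lie in the open disc, within $O(r)$ of $1$.

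Consider the interval $I=[-Tr,Tr]$, where $T$ is a large constant. Each factor of $H$ has a nondecreasing argument on $I$, since
\[
\re\frac{e^{i\theta}}{e^{i\theta}-z_j}\geq\frac12,
\]
with strict inequality if $|z_j|<1$. At the endpoints of $I$, each of the $k$ special factors equals $\pm iTr\big(1+O(1/T)+O(Tr)\big)$. Its argument therefore increases by at least $\pi-O(1/T)-O(Tr)$. We fix $T$ so large that, for small $t$, $\arg H$ increases by more than $(k-1)\pi$ on $I$.

Let $-Tr=u_1<\dots<u_k$ be the points of $I$ where $\arg H(u_l)=\arg H(u_1)+(l-1)\pi$. They depend continuously on $v$, since $\arg H$ has a positive derivative. Put
\[
B=\re\big(H\,\overline{H(u_1)}\big)/|H(u_1)|\in\mathcal T
\quad\text{and}\quad q=A+iB.
\]
Then $|q|\leq1$, with equality at the $x_j$ and the $u_l$. Moreover $B(x_j)=0$, and
\[
B(u_l)=(-1)^{l-1}\sqrt{1-A(u_l)^2}=O(r^k).
\]

\emph{Step 4: the minimal measure.} Define a probability measure by
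\[
\rho_v=\lambda\sum_{l=1}^k\frac{A(u_l)}{|B(u_l)|\prod_{j\neq l}|u_l-u_j|}\,\delta_{u_l},
\]
where $\lambda>0$ is the normalizing factor. Its first weight is at most one, so $\lambda\lesssim r^{2k-1}$. For small $t$, the continuous map $v\mapsto P_M\rho_v$ sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point $v$. For this $v$, let
\[
\mu=\sum_ja_j\delta_{x_j}+t\Big(1+\frac{iB}{A}\Big)\rho_v.
\]
Then $q$ is a certificate for $\mu$, and $P_M\re\mu=P_M\mu_0$ by \eqref{deform}. The measure $\im\mu$ is $\pm t\lambda$ times the divided difference functional at $u_1,\dots,u_k$. That functional has modulus at most $M^{k-1}$ on $e^{im\theta}$ for $m\in\Lambda_M$. Hence
\[
\|P_M(\mu-\mu_0)\|_{L^2}\lesssim t\lambda\lesssim r^{4k-1}.
\]
On the other hand, $\phi(\theta)=\prod_j(1-\cos(\theta-s_j))$ has degree $J<2M$, and $\int\phi\,d\re(\mu-\mu_0)=t\phi(0)+o(t)$. Thus $\|P_{2M}(\mu-\mu_0)\|_{L^\infty}\gtrsim r^{2k}$.

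Apply Proposition \ref{prop2} with $d$ a large multiple of $r^{4k-1}$. It changes $\mu$ by $2d=o(r^{2k})$ in norm and yields a solution at noise level $\epsilon=14Md$. The error of this solution is $\gtrsim\epsilon^{2k/(4k-1)}$. \qed

\subsection{Proof of Theorem \ref{thm4}}

In the angle variable, $\mu_0=\delta_h-\delta_{-h}$ with $h=\pi/(2M)$. It has the certificate $q_0=\sin M\theta$, which is unimodular only on
\[
Z=\{\pm\theta_1,\dots,\pm\theta_M\},\qquad\theta_j=(2j-1)h.
\]
So $\mu_0$ is recoverable. Theorems \ref{thm2} and \ref{thm3} give the upper bounds for $\E_\R$ and $\E_{\rm app}$. Proposition \ref{prop2} with $\mu=\mu_0$ gives the lower bound for $\E_\R$.

For the other three bounds we use the following formula. If $0<t_1<\dots<t_M<\pi$, every odd $f\in\mathcal T$ satisfies
\begin{equation}
\label{odd}
f=\sum_{j=1}^Mf(t_j)\lambda_j,\qquad
\lambda_j(\theta)=\frac{\sin\theta}{\sin t_j}\prod_{l\neq j}\frac{\cos\theta-\cos t_l}{\cos t_j-\cos t_l}.
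\end{equation}
On $(0,t_1)$, the sign of $\lambda_j$ is $(-1)^{j-1}$.

\emph{Step 1: the lower bounds.} Let $b(\theta)=\cos\theta-\cos h$ and let $r>0$ be small. Write $1-r^2b^2=|H(e^{i\theta})|^2$, where $H$ is a quadratic polynomial with $H(0)>0$ and no zeros in the closed disc. Then $\arg H$ is the conjugate function of $\frac12\log(1-r^2b^2)$. Hence
\[
A=\im\big(e^{iM\theta}\,\overline{H(e^{i\theta})}\big)=\sqrt{1-r^2b^2}\,\sin\Phi\in\mathcal T,
\]
where $\Phi$ is odd and, in the $C^1$ norm,
\[
\Phi(\theta)=M\theta+\tfrac12r^2\sin\theta\,(\cos\theta-2\cos h)+O(r^4).
\]
Define $t_j$ by $\Phi(t_j)=(j-\frac12)\pi$. Then $t_j=\theta_j+O(r^2)$ and, because $M\geq2$,
\[
t_1-h=\frac{\sin2h}{4M}\,r^2+O(r^4)\asymp r^2.
\]
The polynomial $q=A+irb$ satisfies $|q|\leq1$, with equality at the points $\pm t_j$.

Put $\sigma=\sum_j\lambda_j(h)(\delta_{t_j}-\delta_{-t_j})$. By \eqref{odd}, $P_M\sigma=P_M\mu_0$. Since $h<t_1$, each atom of $\sigma$ has the sign of $A$ at that point, which is also the sign of $q_0$. Moreover $\lambda_1(h)\asymp1$, and $|\lambda_j(h)|\asymp r^2$ for $j\geq2$. Testing with $b^2q_0$, of degree $M+2\leq2M$, gives
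\[
\|P_{2M}(\sigma-\mu_0)\|_{L^\infty}\gtrsim r^2.
\]
We also have $\|\sigma\|-\|\mu_0\|=\int(1-|q_0|)\,d|\sigma|=O(r^4)$. This proves $\E_{\rm app}(\epsilon)\gtrsim\epsilon^{1/2}$.

Next, $\mu=(1+irb/A)\sigma$ has certificate $q$. Since $b(\pm t_1)=O(r^2)$, we have $\|\mu-\sigma\|=O(r^3)$. Proposition \ref{prop2} with $d\asymp r^3$ gives $\E_\C(\epsilon)\gtrsim\epsilon^{2/3}$.

\emph{Step 2: the certificate of a solution.} It remains to bound $\E_\C$ from above. Let $\mu$ now be any solution at a small noise level $\epsilon$, and let $q=A+iB$ be a certificate for it, with $A,B\in\mathcal T$. Put
\[
\nu=\mu-\mu_0\quad\text{and}\quad g=2-A(h)+A(-h)\geq0.
\]
For each $\beta\in[-1,1]$, the polynomial $q_\beta=\sin M\theta+i\beta\cos M\theta$ is a certificate for $\mu_0$. Therefore
\begin{equation}
\label{mono}
g\leq g+\|\mu\|-\re\int\bar q_\beta\,d\mu=\re\int\overline{(q-q_\beta)}\,d\nu\leq2\epsilon\|q-q_\beta\|_{L^2}.
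\end{equation}

A nonnegative periodic function $u$ satisfies $u'^2\leq2u\|u''\|_{L^\infty}$. Applied to $1\mp A$, this gives $A'(\pm h)=O(\sqrt g)$. The odd polynomial $D(\theta)=2\sin M\theta-A(\theta)+A(-\theta)$ thus has $D(h)=g$ and $D'(h)=O(\sqrt g)$, and
\[
(-1)^{j-1}D(\theta_j)=(1-q_0A)(\theta_j)+(1-q_0A)(-\theta_j)\geq0.
\]
Use \eqref{odd} with the nodes $t_j=\theta_j$ to write $D'(h)=\sum_j\lambda_j'(h)D(\theta_j)$. For $j\geq2$ we have $(-1)^{j-1}\lambda_j'(h)<0$, so these terms all have the same sign. Hence $D(\theta_j)=O(\sqrt g)$ for every $j$, and on $Z$,
\[
|q-q_0|^2\leq2(1-q_0A)\lesssim\sqrt g.
\]
The members of $C(\T;\Lambda_M)$ that vanish on $Z$ are the multiples of $\cos M\theta$. So $q=q_0+\zeta\cos M\theta+O(g^{1/4})$ for some $\zeta\in\C$, in any norm on $C(\T;\Lambda_M)$. The bound on $A'(h)$ gives $\re\zeta=O(g^{1/4})$, and $|q(0)|\leq1$ gives $|\im\zeta|\leq1+O(g^{1/4})$. Thus $q=q_\beta+O(g^{1/4})$ for some $\beta\in[-1,1]$, and \eqref{mono} yields
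\begin{equation}
\label{gbound}
g\lesssim\epsilon^{4/3}.
\end{equation}

\emph{Step 3: reduction to two first moments.} Partition $\T$ into equal arcs $I_z$ centered at the points $z\in Z$. By \eqref{bregman} with $\omega=q$,
\begin{equation}
\label{second}
\int_{I_z}\big(|q-q_0(z)|^2+|\theta-z|^2\big)\,d|\mu|\lesssim\epsilon.
\end{equation}
Define the real numbers $\gamma_z=\int_{I_z}(\theta-z)\,d|\mu|$, and let $\Gamma=\max_z|\gamma_z|$. For a fixed smooth $\phi$, Taylor's formula, \eqref{second} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{taylor}
\int\phi\,d\nu=\sum_{z\in Z}\big(\nu(I_z)\phi(z)+q_0(z)\gamma_z\phi'(z)\big)+O(\epsilon).
\end{equation}
Take $\phi\in\mathcal T$ equal to one at a given point of $Z$ and zero at the others. The left-hand side is then $O(\epsilon)$, so
\begin{equation}
\label{mass}
\im\nu(I_z)=O(\epsilon)\quad\text{and}\quad|\nu(I_z)|\lesssim\Gamma+\epsilon.
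\end{equation}
By \eqref{taylor} and \eqref{mass}, it suffices to prove that $\Gamma\lesssim\epsilon^{2/3}$.

On the support of $\mu$ we have $1-q_0(z)A=\frac12|q-q_0(z)|^2$. So \eqref{second} gives $|\mu|(I_z)=q_0(z)\re\mu(I_z)+O(\epsilon)$. For $z\neq\pm h$ this is $O(\Gamma+\epsilon)$ by \eqref{mass}, and then $\gamma_z^2\lesssim\epsilon(\Gamma+\epsilon)$ by the Cauchy--Schwarz inequality. Consequently
\[
\Gamma\lesssim\epsilon+|\gamma_h|+|\gamma_{-h}|.
\]

\emph{Step 4: the two first moments.} Let $z=\pm h$, and let $\psi$ be either $B$ or $(|q|^2)'$. In both cases $\int_{I_z}\psi\,d|\mu|=O(\epsilon)$. For $B$ this is \eqref{mass}, and $(|q|^2)'$ vanishes on the support of $\mu$. In both cases also $\psi(z)=O(\sqrt g)$, because $B(z)^2$ and $1-|q(z)|^2$ are at most $2g$ and $1-|q|^2$ is nonnegative. Expanding $\psi$ at $z$ and using \eqref{second}, we obtain
\[
|\psi'(z)\gamma_z|\lesssim\sqrt g+\epsilon.
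\]
By Step 2, the two values of $|\psi'(z)|$ are $M|\beta|+O(g^{1/4})$ and $2M^2(1-\beta^2)+O(g^{1/4})$. For small $\epsilon$, at least one of them exceeds $1/2$. By \eqref{gbound}, $|\gamma_{\pm h}|\lesssim\epsilon^{2/3}$, which completes the proof. \qed

% % % % % % % % % % % % % % % % % % % %
\end{document}
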